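# On the smoothed distance between two neural networks and the reach of the gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

*Deep relative trust* is a model of how fast a network's gradient breaks down as its weights move. This paper proves a local, corrected form of that model for arbitrary weights perturbed by Gaussian noise. For leaky relu perceptrons under square loss, the model holds with high probability once each layer's perturbation is weighted by two factors. One is the relative condition number of the output with respect to that layer. The other is polynomial in depth, width, sample size and inverse noise level. The matrices need not be wide or well conditioned. For a single example the weighting is optimal up to the polynomial, so *first derivatives determine the trust region*. Under local regularity and non-degeneracy conditions, we prove versions for networks with biases and skip connections, and for analytic architectures with shared weights and bounded interlayer Jacobians.

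## 1 Introduction

A gradient is worth following only as far as it stays accurate. To predict that distance, Bernstein, Vahdat, Yue and Liu [1] proposed a model for the gradient $g_l$ of the loss with respect to layer $l$:

$$\underbrace{\frac{\|g_l(W+\Delta)-g_l(W)\|_F}{\|g_l(W)\|_F}}_{\text{gradient breakdown}}\;\le\;\underbrace{\prod_{k=1}^L\Big(1+\frac{\|\Delta_k\|_F}{\|W_k\|_F}\Big)-1}_{\text{deep relative trust}}. \tag{1}$$

The model leads to the Fromage optimiser, but it is an assumption. Its supporting theorem concerns a single input, and loses a factor of at least $\kappa^{2L}$, where $\kappa$ bounds the condition number of every weight matrix and perturbation. Bernstein et al. suggest that noise might keep $\kappa$ under control. Yet even $\kappa=2$ leaves a bound that is exponential in depth.

We show that noise removes the need for $\kappa$ altogether. Exponential growth then enters only through quantities that backpropagation can measure.

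**Our contributions.** Each trust bound is local, and holds with high probability after Gaussian noise is added to arbitrary weights.

1. For leaky relu perceptrons under square loss, we prove Equation 1 with layer $k$ weighted by a relative condition number $\chi_k$ times a polynomial. For linear networks, and at Gaussian initialisation of any width and depth, the polynomial alone suffices.
2. For locally regular networks with biases and skip connections, the weight becomes a ratio of backpropagated error norms. Vanishing gradients cost nothing, exploding gradients cost their growth factor, and cancellation between examples costs its logarithm. A version for analytic architectures with shared weights assumes bounded interlayer Jacobians.
3. For a single example and no skip connections, we show that these weights are necessary up to polynomial factors. We also derive a correction to Fromage whose gradient steps provably descend in the setting of item 1.

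## 2 Pongámonos de acuerdo...

*...let us agree on terms.*

### Deep learning basics

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Parameters $\theta=(\theta_1,\dots,\theta_L)\in\mathbb R^d$ are grouped by layer. The loss $\mathcal L$ is an average over $m$ examples, and $g_l:=\nabla_{\theta_l}\mathcal L$. Parameters and gradients carry the Frobenius norm. The letter $C$ denotes absolute constants, and $\mathrm{poly}$ denotes absolute polynomials.

**Definition 1 (Trust).** A map $F$ *obeys trust at $\theta$ with rates* $c_1,\dots,c_L$ if
$$\|F(\theta+\Delta)-F(\theta)\|\le\|F(\theta)\|\,\Big[\prod_{k=1}^L\big(1+c_k\|\Delta_k\|_F\big)-1\Big]$$
for every $\Delta$ that makes the bracket at most one.

Equation 1 has rates $1/\|W_k\|_F$, and the descent lemma of [1] only uses it while the bracket is below one. Note that $\Delta$ may be chosen after seeing $\theta$.

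**Definition 2 (Perceptron).** Fix $\alpha\in\mathbb R$ and let $\varphi(t)=\max(t,0)+\alpha\min(t,0)$. A *perceptron* computes
$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\varphi(z_l),\qquad f(x)=z_L.$$
Its *relative condition number* with respect to layer $k$ is
$$\chi_k(x):=\Big\|\frac{\partial f(x)}{\partial W_k}\Big\|\cdot\frac{\|W_k\|_F}{\|f(x)\|}.$$

This covers linear, relu and leaky relu networks. The number $\chi_k$ is at least one and is unchanged by positive rescaling of any layer. For scalar outputs, one backward pass computes every $\chi_k(x)$.

### Perturbation bounds for deep networks

Existing bounds come in three kinds.

1. *Bounds from weight norms.* Successors of [1] use operator norms together with conditioning or normalisation hypotheses [2, 3]. Recent smoothness bounds hold at all weights [4, 5], but they control absolute change and grow exponentially with depth.
2. *Bounds near initialisation.* Polynomial dependence on depth is known when the width is a large power of the depth [6].
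3. *Bounds from interlayer Jacobians.* Arora et al. [7], Nagarajan and Kolter [8], and Wei and Ma [9] obtain bounds polynomial in depth, given control of the Jacobian between every pair of layers.

The third kind is closest to this paper, and our telescoping arguments follow that tradition. We show that noise supplies the required control from gradients alone. It also makes the bounds *relative*, so they remain informative when gradients are exponentially small.

Philipp et al. [10] argued that an exploding gradient must shrink the region where that gradient is informative. This is the idea behind our lower bounds. Our main theorems give the converse.

### Generalised smoothness

Zhang et al. [11] observed that curvature tracks gradient size during training, and introduced $(L_0,L_1)$-smoothness to model this. Such conditions fail for neural networks when required at every point [12, 13]. We shall prove layerwise conditions with no additive term, at most points near any given point.

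### Smoothed analysis

Following Spielman and Teng [14], we let an adversary choose the weights and then add noise. We borrow Gaussian conditioning [15], a sign symmetry of random relu networks [16], and Smale's invariant $\gamma$ [17]. Restricting an analytic function to lines in order to bound where it is small is also an established technique [18].

## 3 The distance between noisy networks

*An amplifier that is connected to nothing makes no sound, however high its gain. Jiggle the wires and you will hear it.*

Consider a linear network with $W_1=\dots=W_{L-1}=\mathrm{diag}(1,2)$, $W_L=(1,0)$ and $x=(1,0)^T$. The output and every layer's gradient have norm one. Yet changing $W_L$ to $(1,\epsilon)$ changes $\partial f/\partial W_1$ by $2^{L-2}\epsilon$. The second coordinate is an amplifier that no first derivative detects.

Noise exposes such amplifiers. The difficulty in a nonlinear network is that noise also changes the forward pass, and with it every later Jacobian. But the forward pass sees a weight matrix along only one direction, and the noise in the other directions remains free.

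**Lemma 1 (Hidden noise).** *Let $E$ have independent standard Gaussian entries. Fix a vector $u$ and let $P$ project orthogonally onto $u^\perp$. If the matrices $X,Y,Z$ are functions of $Eu$, then for all $t>0$,*
$$\Pr\big(\|Z+XEY\|<t\,\|X\|\,\|PY\|\big)\le t.$$

This reverses the usual bound on the norm of a product, at a polynomial price. We shall pay that price once for each interlayer Jacobian, however many layers it spans.

**Theorem 1.** *Consider a perceptron whose input and layers have dimension at most $n$, and let $\sigma,\delta\in(0,1]$. Let $W_l=M_l+s_lE_l$, where the $M_l$ are arbitrary, the $E_l$ are independent standard Gaussian matrices, $s_l>0$ and $s_l\ge\sigma\|M_l\|_F/n$. Set $\Lambda=729\,n^4L^5/(\sigma^2\delta^3)$. Each statement below holds with probability at least $1-\delta$.*

*a) Fix an input $x$. If $f(x)\ne0$, then $f(x)$ and every $\partial f(x)/\partial W_l$ obey trust with rates $\Lambda\chi_k(x)/\|W_k\|_F$.*

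*b) Fix any $m$ examples, use square loss, and set $\chi_k=\max_i\chi_k(x_i)$. If no $f(x_i)$ vanishes, then every non-zero $g_l$ satisfies*
$$\frac{\|g_l(W+\Delta)-g_l(W)\|_F}{\|g_l(W)\|_F}\le\prod_{k=1}^L\Big(1+\Lambda'\chi_k\frac{\|\Delta_k\|_F}{\|W_k\|_F}\Big)-1$$
*whenever the right side is at most one. Here $\Lambda'=\mathrm{poly}(n,L,m,1/\sigma,1/\delta)$.*

*c) Fix $x\neq0$. If $\alpha=1$, or if $\alpha\ne0$ and every $M_l=0$, then $\chi_k(x)\le\sqrt\Lambda$ for all $k$.*

In words, deep relative trust becomes true once each layer is weighted by its condition number. For $\alpha\ne0$ and $x\ne0$, the proviso $f(x)\neq0$ holds almost surely. At the smallest permitted $s_l$, the noise has root mean square size at most $\sigma\|M_l\|_F$.

Part b) does not follow by summing part a), since the gradients of different examples may almost cancel. It needs a second use of the noise, given in Appendix C. Together, b) and c) establish the local form of Equation 1, up to a polynomial, for noisy linear networks and for Gaussian initialisation. The depth may far exceed the width.

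### Biases, skip connections and smooth nonlinearities

Now let $\theta_l=[W_l,b_l]$ and consider
$$h_0=x,\qquad u_l=\sum_{i<l}C_{li}h_i,\qquad z_l=W_lu_l+b_l,\qquad h_l=\varphi_l(z_l),$$
with loss $\ell(z_L)$ on each example. The wiring matrices $C_{li}$ are fixed and arbitrary, and each $\varphi_l$ acts elementwise. Residual and densely connected networks without normalisation have this form. Write $\bar u_l=(u_l,1)$. Define the *error signals* (row vectors) and *explosion ratios* by
$$a_l:=\frac{\partial\ell}{\partial b_l},\qquad \xi_k:=\max_{j\ge k}\frac{\|a_k\|}{\|a_j\|}.$$

**Definition 3 (Regularity).** Let $B\ge1$. A scalar-valued function $\psi$ is *$B$-regular at $z$* if it extends holomorphically from the real to the complex open ball of radius $1/B$ about $z$, and there satisfies
$$\|\nabla\psi(z+v)-\nabla\psi(z)\|\le B\|v\|\,\|\nabla\psi(z)\|.$$
The network is *$B$-regular on an example* if the loss and all nonlinearities are $B$-regular at their arguments, all $\|W_l\|$ and $\|\bar u_l\|$ are at most $B$, and no $a_l$ vanishes.

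The identity, tanh, sigmoid and softplus are regular everywhere with an absolute $B$, since $\varphi''/\varphi'$ is bounded on a strip. So is softmax cross-entropy with one-hot labels, since each incorrect class probability changes by a relative amount $O(\|v\|)$. Relu is regular when $|z|\ge1/B$, and square loss is regular when the residual has norm at least $1/B$. Under noise of standard deviation $s$, each such condition fails with probability at most $1/(Bs)$.

**Theorem 2.** *Let $\theta\sim\mathcal N(M,s^2I)$ with $M$ arbitrary. Fix $s,\delta\in(0,1]$ and $B,N\ge1$. Each statement below holds with probability at least $1-\delta$.*

*a) Fix one example. If the network is $B$-regular on it, then every $g_l$ obeys trust with rates $\Lambda\xi_k$, where $\Lambda=26B^6L^5/(s\delta)^2$.*

*b) Fix $m$ examples with gradients $g_l^{(i)}$, and let $\xi_k$ be the largest of their explosion ratios. If the network is $B$-regular on all of them, then every $g_l$ with*
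$$\|g_l\|_F\ge e^{-N}\cdot\frac1m\sum_i\|g_l^{(i)}\|_F$$
*obeys trust with rates $\Lambda'\xi_k$, where $\Lambda'=N\cdot\mathrm{poly}(B,L,d,m,1/s,1/\delta)$.*

If the error signal shrinks on its way back through the network, then every $\xi_k$ equals one. An exponentially small gradient then stays accurate over a distance that is only polynomially small.

### Shared weights

Lemma 1 needs each matrix to be used once. With shared weights, we instead assume control of the interlayer Jacobians.

Consider any recursion $h_l=\Phi_l(h_{l-1},\theta)$, where $h_0$ is an example and $h_L$ is its loss. Call $\theta$ *$(B,\Gamma)$-tame* if two conditions hold on every example:

1. Each $\Phi_l$ extends holomorphically to the complex open ball of radius $1/B$ about $(h_{l-1},\theta)$, with derivative bounded by $B$ there.
2. $\|\partial h_j/\partial h_k\|\le\Gamma$ for $1\le k\le j\le L$, at $\theta$ itself.

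The first condition concerns one block at a time. It accommodates convolution, softmax attention and stabilised layer normalisation.

**Theorem 3.** *Let $\theta\sim\mathcal N(M,s^2I)$. Fix $s,\delta,\varepsilon\in(0,1]$ and $B,\Gamma\ge1$. With probability at least $1-\delta$, if $\theta$ is $(B,\Gamma)$-tame then every $g_l$ with $\|g_l\|_F\ge\varepsilon$ obeys trust with all rates equal to*
$$\log(e/\varepsilon)\cdot\mathrm{poly}(B,\Gamma,L,d,1/s,1/\delta).$$
*The rates do not depend on the number of examples.*

## 4 Descent under smoothed trust

Trust turns into descent by the argument of [1], now with one rate per layer.

**Lemma 2.** *Suppose that $g_l\neq 0$ obeys trust with positive rates $c_k$ for every $l$ in a set $S$. Put $\Delta_l=-g_l/(3Lc_l\|g_l\|_F)$ for $l\in S$, and $\Delta_l=0$ otherwise. If $\mathcal L$ is continuously differentiable along the step, then*
$$\mathcal L(\theta+\Delta)\le\mathcal L(\theta)-\sum_{l\in S}\frac{\|g_l\|_F}{6Lc_l}.$$

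*Proof.* Along the step, the bracket of Definition 1 is at most $e^{1/3}-1<\frac12$. Hence $\langle g_l(\theta+t\Delta),\Delta_l\rangle\le-\frac12\|g_l\|_F\|\Delta_l\|_F$ for $t\in[0,1]$. Integrate over $t$ and sum over $l$. ∎

Our proofs show that the loss is analytic on the regions they certify for $g_l$, so the differentiability condition holds there.

Trust also bounds curvature. Under Theorem 2a, the $(l,k)$ block of the Hessian has norm at most $\Lambda\xi_k\|g_l\|_F$. By symmetry it also has norm at most $\Lambda\xi_l\|g_k\|_F$. Taking the geometric mean and applying Cauchy–Schwarz gives
$$\big|\Delta^T\nabla^2\ell\,\Delta\big|\le\Lambda L\sum_l\xi_l\,\|g_l\|_F\,\|\Delta_l\|_F^2.$$
The preconditioner $\xi_l\|g_l\|_F$ is linear in the layer's error signal when gradients vanish, as in Fromage and LARS [19]. It is quadratic in that signal when they explode.

## 5 Condition matched gradient descent

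Fromage gives each layer the same relative step. Theorem 1 says to divide that step by the layer's condition number.

> **Algorithm 1.** Input: non-zero matrices $W_l$, noise level $\sigma$ and learning rate $\eta$. Repeat $T$ times:
>
> 1. Add fresh Gaussian noise of standard deviation $\sigma\|W_l\|_F/n$ to each entry of each $W_l$.
> 2. Compute $g_l$ and $\chi_l$ on the $m$ examples.
> 3. For each layer with $g_l\ne0$, set $\displaystyle W_l\leftarrow W_l-\frac{\eta}{\chi_l}\cdot\frac{\|W_l\|_F}{\|g_l\|_F}\cdot g_l$.

**Corollary 1.** *Train a perceptron with $\alpha\ne0$ on non-zero inputs under square loss. Take $\eta=1/(3L\Lambda')$, with $\Lambda'$ from Theorem 1b at failure probability $\delta/T$. With probability at least $1-\delta$, every execution of step 3 lowers the loss by at least*
$$\frac\eta2\sum_l\frac{\|g_l\|_F\,\|W_l\|_F}{\chi_l}.$$

*Proof.* Conditional on the past, the weights after step 1 satisfy the hypotheses of Theorem 1. Apply Lemma 2 and a union bound over iterations. ∎

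This learning rate is inverse polynomial, and depends on neither the initial weights nor the values of the data. The corollary is not a convergence theorem, since step 1 may raise the loss.

## 6 Sharpness study

The example in Section 3 shows that Theorem 1a fails without noise. We next check that the condition numbers and explosion ratios are needed.

**Proposition 1.** *Fix one example.*

*a) Consider a perceptron with no zero entry in any $z_l$. If $f(x)$ obeys trust with rates $c_k$, then $c_k\ge\chi_k/\|W_k\|_F$. If instead $\partial f/\partial W_L$ does, then $c_k\ge\chi_k/(\chi_L\|W_k\|_F)$ for $k<L$. For scalar outputs, the latter bound also follows from trust of $\nabla_{W_L}\frac12f^2$.*

*b) Consider a $B$-regular network with $u_l=h_{l-1}$. If every $g_l$ obeys trust with rates $c_k$, then $\xi_k\le\max(1,B^3c_k)$.*

These bounds hold network by network. On the event used to prove Theorem 1a we also have $\chi_L\le\sqrt\Lambda$. So that theorem identifies the best rates up to a polynomial. Theorem 2a does the same, without skip connections, for each layer with $\xi_k>1$.

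Could noise make every $\chi_k$ polynomial, and so rescue Equation 1 without correction? In general it cannot.

**Proposition 2.** *Let $\alpha=-1$ and $x=(\frac12,1)^T$. Let $W_1,\dots,W_{L-1}$ lie entrywise within $0.01$ of $\left(\begin{smallmatrix}-1.5&1\\0&1\end{smallmatrix}\right)$, and $W_L$ within $0.01$ of $(1,1)$. Almost everywhere in this box, $\chi_1/\chi_L\ge1.3^L/C$.*

By Proposition 1a, Equation 1 therefore fails by an exponential factor almost everywhere in a box whose side does not shrink with depth.

Finally, the logarithm in Theorem 3 is needed. The one-block loss $e^{-N}\sin(N\theta)$ is $(2,1)$-tame, and for large $N$ its gradient exceeds $\varepsilon=e^{-N}$ in size at most points. That gradient vanishes within $\pi/(2N)$ of every point, which forces a rate of at least $2N/\pi$.

## 7 Discussion

How far can a gradient be trusted? For noisy perceptrons, and for regular noisy networks with skip connections, a safe distance can be read from first derivatives. For one example without skip connections, Proposition 1 shows that little is lost in doing so. This supports the use of relative updates against vanishing gradients, and says how to change them when gradients explode.

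The polynomials are large, so our learning rates are not practical prescriptions, and we have run no experiments. The certified regions are smaller than the noise, and for relu networks they lie inside one activation pattern. Two questions remain open: whether gradients alone determine trust under weight sharing, and when minibatch noise can replace Gaussian noise.

## Broader impact

This work is theoretical. The quantities $\chi_k$ and $\xi_k$ come from backpropagation and may help to diagnose unstable training.

## Appendix A: A smoothed analysis of the perceptron

Auxiliary notation is local to each appendix.

*Proof of Lemma 1.* The matrix $E(I-P)$ is a function of $Eu$, while $EP$ is independent of $Eu$. Condition on $Eu$, and choose unit vectors $p,q$ with $\|p^TX\|=\|X\|$ and $\|PYq\|=\|PY\|$. Then $p^T(Z+XEY)q$ is Gaussian with standard deviation $\|X\|\|PY\|$. Whatever its mean, its modulus is below $t$ standard deviations with probability at most $t\sqrt{2/\pi}$. ∎

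*Proof of Theorem 1a.* Let $D_l=\mathrm{diag}\,\varphi'(z_l)$, with $\varphi'(0):=0$, so that $h_l=D_lz_l$. Put $A_L=I$ and, for $k<j\le L$,
$$A_k=W_LD_{L-1}\cdots W_{k+1}D_k,\qquad U_{jk}=D_{j-1}W_{j-1}\cdots W_{k+1}D_k,$$
where $U_{k+1,k}=D_k$. Then $A_k=A_jW_jU_{jk}$ and $f=A_jW_jh_{j-1}$. The derivative $\partial f/\partial W_l$ is the map $V\mapsto A_lVh_{l-1}$, whose norm is $\|A_l\|\|h_{l-1}\|$.

**A good event.** Set
$$t=\frac{\delta}{3nL^2},\qquad R=\frac{3n\sqrt L}{\sigma\sqrt\delta},\qquad K=\frac{3R}t=\sqrt\Lambda.$$
Let $P_j$ project onto $h_{j-1}^\perp$. We require, for all $l$ and all $k<j$:

- (G1) $\|W_l\|_F\le Rs_l$;
- (G2) every entry of $z_l$ has modulus at least $ts_l\|h_{l-1}\|$;
- (G3) $\|A_k\|\ge ts_j\|A_j\|\|P_jU_{jk}\|$.

By Markov's inequality, all $\|E_l\|_F^2\le2n^2L/\delta$ with probability at least $1-\delta/2$. This implies (G1).

Given the earlier layers, an entry of $z_l$ is Gaussian with standard deviation $s_l\|h_{l-1}\|$. So each instance of (G2) fails with probability at most $t$.

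For (G3), condition on every layer except $j$. Then $h_{j-1}$ and $U_{jk}$ are fixed, and $A_j$ is a function of $E_jh_{j-1}$. Lemma 1 with $X=s_jA_j$, $Y=U_{jk}$ and $Z=A_jM_jU_{jk}$ bounds the failure probability by $t$.

The total failure probability is at most $\delta/2+t(nL+L^2/2)\le\delta$. Assume from now on that (G1)–(G3) hold and $f\ne0$. Then no $h_l$ with $l<L$ vanishes. Note that (G1) and (G2) give $\chi_L\le R/t\le\sqrt\Lambda$.

**Interlayer Jacobians.** Fix $k<j$, and abbreviate $u=h_{j-1}$, $Y=A_jW_j$ and $U=U_{jk}$. Write $U=P_ju$-free and radial parts as $U=P_jU+u\rho^T$, where $\rho=U^Tu/\|u\|^2$. Since $Yu=f$,
$$A_k=YP_jU+f\rho^T.$$
By (G1) and (G3), $\|Y\|\|P_jU\|\le(R/t)\|A_k\|$. Hence $\|f\|\|\rho\|\le(1+R/t)\|A_k\|$. Also $\|f\|\|P_jU\|\le\|u\|\|Y\|\|P_jU\|$. Combining these bounds gives
$$\|U_{jk}\|\le K\,\frac{\|A_k\|\,\|h_{j-1}\|}{\|f\|}. \tag{2}$$

**Frozen gates.** Let
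$$\epsilon_k=\chi_k\frac{\|\Delta_k\|_F}{\|W_k\|_F}=\frac{\|A_k\|\|h_{k-1}\|\|\Delta_k\|_F}{\|f\|},\qquad \Pi=\prod_k(1+K\epsilon_k)-1.$$
Expanding the products shows that $K\Pi\le\prod_k(1+\Lambda\epsilon_k)-1$. We may assume that the right side is at most one, so $\Pi\le1/K$.

Use tildes for the network with weights $W+\Delta$ and the *original* gates $D_l$. Telescoping gives
$$\tilde h_{j-1}-h_{j-1}=\sum_{k<j}U_{jk}\Delta_k\tilde h_{k-1},\qquad \tilde A_k-A_k=\sum_{j>k}\tilde A_j\Delta_jU_{jk},\qquad \tilde f-f=\sum_kA_k\Delta_k\tilde h_{k-1}.$$
Put $r_j=\|\tilde h_{j-1}-h_{j-1}\|/\|h_{j-1}\|$ and $r'_k=\|\tilde A_k-A_k\|/\|A_k\|$. By (2),
$$r_j\le\sum_{k<j}K\epsilon_k(1+r_k),\qquad r'_k\le\sum_{j>k}K\epsilon_j(1+r'_j).$$
Induction yields $1+r_j\le\prod_{k<j}(1+K\epsilon_k)$ and $1+r'_k\le\prod_{j>k}(1+K\epsilon_j)$.

The relative change in $\partial f/\partial W_l$ is therefore at most $(1+r_l)(1+r'_l)-1\le\Pi$. The relative change in $f$ is at most $\sum_k\epsilon_k(1+r_k)\le\Pi$.

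**The gates do not move.** Since $\chi_j\ge1$,
$$\|\tilde z_j-z_j\|\le\|W_j\|_F\|h_{j-1}\|\big[(1+r_j)(1+\epsilon_j)-1\big]\le Rs_j\|h_{j-1}\|\,\Pi\le\tfrac13ts_j\|h_{j-1}\|.$$
By (G2), every entry keeps its strict sign. By induction over layers, the frozen network is the true perturbed network. ∎

*Proof of Theorem 1c.* Since $\alpha\ne0$, almost surely no entry of any $z_l$ vanishes.

If $\alpha=1$, then $A_k$ and $h_{k-1}$ do not depend on $W_k$. Lemma 1 with $u=0$ gives $\|f\|\ge ts_k\|A_k\|\|h_{k-1}\|$, except with probability $t$. Together with (G1), this gives $\chi_k\le R/t$ for all $k$, except with probability $\delta/2+Lt\le\delta$. The same argument applies whenever the gates are independent of the weights.

If every $M_l=0$, we reduce to that case by the sign symmetry of [16]. Let $S_0=I$, and let $S_1,\dots,S_L$ be independent uniform diagonal sign matrices. The weights $S_lW_lS_{l-1}$ have the same joint law as the $W_l$. Their preactivations are $S_ly_l$, where
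$$y_1=W_1x,\qquad D_l=\mathrm{diag}\,\varphi'(S_ly_l),\qquad y_{l+1}=W_{l+1}D_ly_l.$$
Given $W$ and $S_1,\dots,S_{l-1}$, the signs of $S_ly_l$ are uniform. So these gates are jointly independent of $W$. The sign matrices cancel from every norm in the definition of $\chi_k$, and the previous argument applies. ∎

## Appendix B: Biases and skip connections

*Proof of Theorem 2a.* Put $G_l=\|a_l\|$ and $D_l=\mathrm{diag}\,\varphi'_l(z_l)$, assigning the value zero to derivatives that do not exist. Let $T$ be the strictly lower triangular block matrix with blocks $T_{ji}=W_jC_{ji}D_i$ for $1\le i<j\le L$. Define
$$J=(I-T)^{-1},\qquad U_{jk}=\sum_{k\le i<j}C_{ji}D_iJ_{ik}.$$
Then $J_{kk}=I$, $J_{jk}=W_jU_{jk}$ for $k<j$, and $a_k=a_LJ_{Lk}$.

**Interlayer Jacobians.** Expand $J=\sum_pT^p$ as a sum over paths, and split the paths according to whether they visit layer $j$. For $k<j$ this gives
$$a_k=Z+a_jW_jU_{jk}.$$
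Here $U_{jk}$ does not depend on $\theta_j$, while $Z$ and $a_j$ depend on it only through $z_j=\theta_j\bar u_j$.

Let $P$ project onto $\bar u_j^\perp$. Every vector of the form $(y,0)$ satisfies
$$\|P(y,0)\|^2=\|y\|^2-\frac{\langle y,u_j\rangle^2}{1+\|u_j\|^2}\ge\frac{\|y\|^2}{\|\bar u_j\|^2}.$$
Condition on the other layers. Apply Lemma 1 with $t=\delta/L^2$, $X=sa_j$, and $Y$ equal to $U_{jk}$ with a zero row appended. By a union bound, with probability at least $1-\delta$,
$$G_k\ge\frac{s\delta}{L^2}\cdot\frac{G_j\|U_{jk}\|}{\|\bar u_j\|}\qquad\text{for all }k<j.$$
If the network is $B$-regular, then with $K=B^2L^2/(s\delta)$,
$$\|U_{jk}\|,\ \|J_{jk}\|\le K\,G_k/G_j\qquad(k\le j). \tag{3}$$

The rest is deterministic. Note that $\Lambda=26B^2K^2L$. Let $\Delta$ satisfy $\Lambda\tau\le1$, where $\tau=\sum_k\xi_k\|\Delta_k\|_F$. For later use we allow $\Delta$ to be complex, and evaluate the perturbed network (marked by tildes) through the extensions in Definition 3.

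**Forward pass.** Put $e_j=\tilde z_j-z_j$, $v_j=\tilde u_j-u_j$ and $S_j=\sum_{k\le j}G_k\|\Delta_k\|_F$. By the definition of $\xi_k$, we have $S_j\le G_j\tau$. We claim that
$$\|e_j\|,\ \|v_j\|\le4BK\,S_j/G_j\le4BK\tau. \tag{4}$$
The last quantity is below $1/(2B)$, so every extension is evaluated inside its domain.

Assume (4) for the layers before $j$. For those layers, regularity gives
$$\tilde h_i-h_i=D_i(e_i+q_i),\qquad\|q_i\|\le\tfrac B2\|e_i\|^2.$$
If an entry of $D_i$ vanishes, that nonlinearity is constant on its disc, and we take the corresponding entry of $q_i$ to be zero.

Put $p_i=\Delta_i(\tilde u_i,1)$. Then $e=T(e+q)+p$ on the first $j$ layers. Solving this triangular system gives
$$v_j=\sum_{k<j}U_{jk}(p_k+q_k),\qquad e_j=p_j+\sum_{k<j}J_{jk}(p_k+q_k).$$
For $k<j$ we have $\|v_k\|\le1$, so $\|p_k\|\le2B\|\Delta_k\|_F$. Also
$$\sum_{k<j}G_k\|q_k\|\le L\cdot\tfrac B2\cdot4BK\tau\cdot4BKS_j\le2BS_j.$$
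Now (3) gives (4) for $v_j$. Hence $\|p_j\|\le2B\|\Delta_j\|_F$, and (3) gives (4) for $e_j$.

**Backward pass.** Let $\epsilon=4B^2K\tau\le\frac12$. By regularity, $\tilde D_i=D_i(I+H_i)$ with $H_i$ diagonal and $\|H_i\|\le\epsilon$. For $i<L$, backpropagation therefore reads
$$\tilde a_i=\sum_{j>i}\tilde a_j(W_j+\Delta W_j)C_{ji}D_i+r_i,\qquad r_i=\tilde a_iH_i(I+H_i)^{-1},$$
so $\|r_i\|\le2\epsilon\|\tilde a_i\|$. Put $r_L=\tilde a_L-a_L$, which has norm at most $\epsilon G_L$. Subtracting the unperturbed recursion and multiplying by $J$ gives
$$\tilde a_k-a_k=\sum_{i\ge k}r_iJ_{ik}+\sum_{j>k}\tilde a_j\,\Delta W_j\,U_{jk}.$$
Let $\rho=\max_k\|\tilde a_k-a_k\|/G_k$. By (3),
$$\rho\le(1+\rho)K(2L\epsilon+\tau)\le(1+\rho)\cdot9B^2K^2L\tau.$$
Since $9B^2K^2L\tau<\frac12$, we obtain $\rho\le18B^2K^2L\tau\le1$.

Finally, $g_l=a_l^T\bar u_l^T$ and $\|\bar u_l\|\ge1$. So the relative change in $g_l$ is at most $\rho+2\|v_l\|$. We have shown that
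$$\frac{\|\tilde a_l-a_l\|}{\|a_l\|}\le\Lambda\tau,\qquad\frac{\|\tilde g_l-g_l\|_F}{\|g_l\|_F}\le\Lambda\tau\qquad\text{whenever }\Lambda\tau\le1. \tag{5}$$
Since $\Lambda\tau\le\prod_k(1+\Lambda\xi_k\|\Delta_k\|_F)-1$, trust follows. ∎

## Appendix C: Cancellation between examples

A sum of trustworthy gradients need not be trustworthy, because it may nearly vanish. We show that an analytic map is nevertheless trustworthy at most points.

For a map $F$ that is analytic near $\theta$, let $F_k$ be the degree $k$ term of its Taylor series at $\theta$. In the spirit of [17], define
$$\gamma_F(\theta)=\sup_{k\ge1}\ \sup_{e\text{ real},\,\|e\|=1}\Big(\frac{\|F_k(e)\|}{\|F(\theta)\|}\Big)^{1/k},$$
with $\gamma_F=\infty$ at zeros of $F$. We use two classical facts about a real polynomial $p$ of degree $q\geq1$. For $y>0$:

- (F1) The set $\{t\in\mathbb R:|p'(t)|>y|p(t)|\}$ has measure at most $Cq/y$ [20, Section 5.6].
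- (F2) If $p$ is monic, the set $\{t\in\mathbb R:|p(t)|\le y^q\}$ has measure at most $4y$ [21].

Say that $F$ has *complexity $N$ at $\theta$* on a complex neighbourhood $V$ if $F(\theta)\ne0$ and, on the real points of $V$, it agrees with one of the following:

- a polynomial map of degree at most $N$;
- a holomorphic map on $V$ bounded by $e^N\|F(\theta)\|$.

Throughout, $N\ge1$, and all sets and maps are Borel.

**Lemma 3 (One variable).** *Let a real-valued $\psi$ have complexity $N$ at $0$ on the disc of radius $r$. For every $\lambda>0$, the set $\{t\in[-r/8,r/8]:\gamma_\psi(t)>\lambda N/r\}$ has measure at most $Cr/\lambda$.*

*Proof.* Rescale so that $r=1$. We first write $\psi=c\,p\,e^h$ on $|t|<\frac12$, where $p=\prod_{i\le q}(t-\zeta_i)$ is real, $q\le\frac32N$, and $|h'|\le CN$ on $|t|\le\frac14$.

In the polynomial case, take $h=0$. Otherwise let the $\zeta_i$ be the zeros in $|t|\le\frac12$, with multiplicity. They are closed under conjugation, and Jensen's formula gives $q\le N/\log2$. By the maximum principle,
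$$|\psi/p|\le2^qe^N|\psi(0)|\le e^{2N}|\psi(0)/p(0)|.$$
So we may take $h(0)=0$ and $\operatorname{Re}h\le2N$. The Borel–Carathéodory inequality then bounds $h'$.

Every complex $w$ satisfies $\log|1+w|\le\operatorname{Re}w+|w|^2/2$. Thus, for real $|t|\le\frac18$ with $\psi(t)\neq0$ and complex $|u|\le\frac18$,
$$\log\Big|\frac{\psi(t+u)}{\psi(t)}\Big|\le|u|\Big|\frac{p'(t)}{p(t)}\Big|+\frac{|u|^2}2\sum_i\frac1{|t-\zeta_i|^2}+CN|u|.$$

Let $\lambda\ge1$. By (F1), $|p'/p|\le\lambda N$ outside a set of measure $C/\lambda$. Remove also the points within $1/(\lambda N)$ of some $\operatorname{Re}\zeta_i$, which have measure at most $3/\lambda$. Over the remaining points, $\sum_i|t-\zeta_i|^{-2}$ has integral at most $3\lambda N^2$. So this sum is at most $\lambda^2N^2$ outside a further set of measure $3/\lambda$.

At each surviving $t$, we have $|\psi(t+u)|\le C|\psi(t)|$ on the circle $|u|=1/(8\lambda N)$. Cauchy's estimates give $\gamma_\psi(t)\le C\lambda N$. Rescaling $\lambda$ proves the claim, which is trivial for small $\lambda$. ∎

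**Lemma 4 (Many variables).** *Let $\theta\in\mathbb R^d$ have a positive density, and let $F$ take values in a Euclidean space of dimension at most $d$. Suppose that at each point of a set $A$, the map $F$ has complexity $N$ on the complex unit ball about that point. Suppose also that the density stays within a factor of two of its central value on each corresponding real ball. With $N'=N+\log d$,*
$$\Pr\big(\theta\in A,\ \gamma_F(\theta)>\lambda\sqrt d\,N'\big)\le\frac C\lambda\,\Pr\big(\operatorname{dist}(\theta,A)<1\big).$$

*Proof.* Put $\Gamma=\lambda\sqrt dN'$ and $r=1/(3\sqrt d)$. Let $v$ and $y$ be independent standard Gaussian vectors in the domain and range of $F$, and put $\psi_\theta(t)=\langle y,F(\theta+tv)\rangle$.

Fix $\theta\in A$ with $\gamma_F(\theta)>\Gamma$. Choose $k$ and a unit vector $e$ with $\|F_k(e)\|>\Gamma^k\|F(\theta)\|$. Consider the events:

1. $\|v\|,\|y\|\le3\sqrt d$;
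2. $\frac1{10}\|F(\theta)\|\le|\psi_\theta(0)|\le3\|F(\theta)\|$;
3. $|\langle y,F_k(e)\rangle|\ge\frac1{10}\|F_k(e)\|$;
4. $|\langle y,F_k(v)\rangle|\ge20^{-k}|\langle y,F_k(e)\rangle|$.

The first three fail with probabilities at most $2/9$, $0.09$ and $0.08$. For the fourth, condition on $y$ and on the part of $v$ orthogonal to $e$. Then $\langle y,F_k(v)\rangle$ is a polynomial of degree $k$ in $\langle v,e\rangle$, with leading coefficient $\langle y,F_k(e)\rangle$. By (F2), the event fails with probability at most $4/(20\sqrt{2\pi})<0.08$.

So all four hold with probability at least $\frac12$, and then $\gamma_{\psi_\theta}(0)>\Gamma/600$. By Fubini's theorem, it suffices to fix $v\neq0$ and $y$ satisfying event 1, and to bound the probability that $\theta$ lies in
$$Z=\big\{\theta\in A:\ |\psi_\theta(0)|\ge\tfrac1{10}\|F(\theta)\|,\ \ \gamma_{\psi_\theta}(0)>\Gamma/600\big\}.$$

For $\theta\in Z$, the function $\psi_\theta$ has complexity $5N'$ on the disc of radius $r$, because $30\sqrt d\,e^N\le e^{5N'}$. Moreover $\Gamma/600=(\lambda/9000)\cdot5N'/r$. By Lemma 3, the set $Z$ occupies at most a $C/\lambda$ fraction of the segment $\{\theta+tv:|t|\le r/8\}$. The same is true under the density, which varies by a factor of at most four on the segment.

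On each line parallel to $v$, choose a maximal subset of $Z$ whose points are separated by at least $r/8$ in $t$. Their segments cover the part of $Z$ on that line and overlap at most threefold. They lie within distance $\frac18$ of $A$. Sum over segments and integrate over lines. ∎

Our neighbourhoods have a different radius in each layer, and those radii depend on $\theta$. A union bound over their possible shapes would be exponential in $L$. A randomly shifted grid avoids this.

**Lemma 5 (From complexity to trust).** *Let $\theta\sim\mathcal N(M,s^2I_d)$, let $F$ have at most $d$ components, and let $Q\ge1$ and $\delta\in(0,1]$. Given functions $w_1,\dots,w_L\ge1$, put*
$$V_\theta=\Big\{\theta+\Delta:\ \Delta\in\mathbb C^d,\ Q\sum_kw_k(\theta)\|\Delta_k\|_F<1\Big\}.$$
*Suppose that for every $\theta$ in a set $\Omega$:*

1. *each $\log w_k$ stays within $1/L$ of $\log w_k(\theta)$ on the real points of $V_\theta$;*
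2. *$F$ has complexity $N$ at $\theta$ on $V_\theta$.*

*Then with probability at least $1-\delta$, either $\theta\notin\Omega$ or $F$ obeys trust with rates $\Lambda_*w_k(\theta)$, where*
$$\Lambda_*=\frac{C\sqrt d\,(N+\log d)}{\delta}\Big(Q\sqrt L+\frac{\sqrt{d/\delta}}s\Big).$$

*Proof.* Remove from $\Omega$ the points with $\|\theta-M\|>s\sqrt{2d/\delta}$. This costs probability at most $\delta/2$. Put $H=Q\sqrt L+4\sqrt{2d/\delta}/s$. For a shift $\omega\in[0,1)^L$ and $\nu\in\mathbb Z^L$, define
$$A_\nu=\{\theta\in\Omega:\ \nu_k\le\log w_k(\theta)-\omega_k<\nu_k+1\text{ for all }k\},$$
$$\|\Delta\|_\nu^2=H^2\sum_ke^{2(\nu_k+\omega_k+1)}\|\Delta_k\|_F^2.$$
For $\theta\in A_\nu$, the open unit $\nu$-ball about $\theta$ lies in $V_\theta$, by Cauchy–Schwarz. It also lies within Euclidean distance $1/H$ of $\theta$. The log density therefore changes on it by at most $\frac14+\frac1{32}<\log2$. So Lemma 4 applies to $A_\nu$ in the $\nu$-norm.

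Let $A_\nu^+$ be the set of real points at $\nu$-distance less than one from $A_\nu$. If $\theta\in A_\nu^+$, then hypothesis 1 gives
$$\nu_k\in\big[\log w_k(\theta)-\omega_k-1-\tfrac1L,\ \ \log w_k(\theta)-\omega_k+\tfrac1L\big]\qquad\text{for all }k.$$
For uniform $\omega$, the expected number of such $\nu$ is $(1+2/L)^L\le e^2$. We may therefore fix $\omega$ so that $\sum_\nu\Pr(\theta\in A_\nu^+)\le e^2$.

Sum Lemma 4 over $\nu$, with $\lambda$ a large constant times $1/\delta$. Outside an event of probability $\delta/2$, each $\theta\in A_\nu$ has $\gamma_F(\theta)\le\Gamma:=\lambda\sqrt d(N+\log d)$ in its own $\nu$-norm. For real $\Delta$, summing the Taylor series gives
$$\frac{\|F(\theta+\Delta)-F(\theta)\|}{\|F(\theta)\|}\le2\Gamma\|\Delta\|_\nu\le2e\Gamma H\sum_kw_k(\theta)\|\Delta_k\|_F,$$
whenever the right side is at most one. This implies trust with the stated rates. ∎

In the applications below, $F=g_l$. Where they are undefined, we set $g_l=0$ and $w_k=1$.

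*Proof of Theorem 1b.* Take $t,R,\Lambda$ from Appendix A at failure probability $\delta/(2m)$. Use coordinates $\theta_k=W_k/s_k$, in which the noise has unit variance. Fix $l$. Let $\Omega$ be the set where (G1)–(G3) hold for every example, no $f(x_i)$ vanishes, and $g_l\ne0$. On $\Omega$, (G1) and (G2) give $t\le\|\theta_k\|_F\le R$.

Take $w_k=\chi_k$ and $Q=16\Lambda L/t$. On the real points of $V_\theta$, the bracket in Theorem 1a is at most $e^{1/(16L)}-1\le1/(8L)$. Each of the three norms defining $\chi_k(x_i)$ thus changes by a relative amount at most $1/(8L)$. This gives hypothesis 1 of Lemma 5.

No gate moves on that set, so there $g_l$ is a polynomial of degree at most $2L$. This gives hypothesis 2 with $N=2L$.

Apply Lemma 5 to each layer with failure probability $\delta/(2L)$. Since $\|\Delta_k\|_F/s_k\le R\|\Delta_k\|_F/\|W_k\|_F$, we may take $\Lambda'=R\Lambda_*$. This is polynomially bounded because $d\le Ln^2$. ∎

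*Proof of Theorem 2b.* Take $K,\Lambda$ from Appendix B at failure probability $\delta/(2m)$. Fix $l$. Let $\Omega$ be the set where every example is $B$-regular and satisfies (3), and where $g_l$ meets the stated lower bound.

Take $w_k=\xi_k$ and $Q=4\Lambda L$. By (5), each error signal changes on $V_\theta$ by a relative amount at most $1/(4L)$. This gives hypothesis 1. Also by (5), the holomorphic extension of $g_l$ to $V_\theta$ is bounded by
$$\frac2m\sum_i\|g_l^{(i)}\|_F\le e^{N+1}\|g_l\|_F.$$
Apply Lemma 5 to each layer, with complexity $N+1$ and failure probability $\delta/(2L)$. ∎

*Proof of Theorem 3.* Let $\theta$ be tame. Put $r=1/(9B^3L^2\Gamma^2)$ and $\beta=2L\Gamma Br$. Fix an example and a complex $\Delta$ with $\|\Delta\|<r$. We claim that every $e_j=\tilde h_j-h_j$ has norm at most $\beta$.

Suppose this holds before layer $j$. For $k\le j$, the argument of $\Phi_k$ then moves by at most $\frac32\beta<1/B$. By the Schwarz lemma, a displacement $u$ changes the derivative of $\Phi_k$ by at most $2B^2\|u\|$. The first-order Taylor remainder $R_k$ therefore has norm at most $\frac94B^2\beta^2$. Hence
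$$\|e_j\|=\Big\|\sum_{k\le j}\frac{\partial h_j}{\partial h_k}\big(\partial_\theta\Phi_k\,\Delta+R_k\big)\Big\|\le L\Gamma\big(Br+\tfrac94B^2\beta^2\big)=\beta.$$

So $\mathcal L$ extends holomorphically to the ball of radius $r$, and stays within $\beta$ of $\mathcal L(\theta)$ there. By Cauchy's estimate, its gradient is bounded by $4L\Gamma B$ on the ball of radius $r/2$.

For each $l$, apply Lemma 5 to the set of tame points with $\|g_l\|_F\ge\varepsilon$. Use $w_k=1$, $Q=2/r$, $N=\log(4L\Gamma B/\varepsilon)$ and failure probability $\delta/L$. ∎

## Appendix D: Lower bounds

*Proof of Proposition 1.* Letting $\Delta_k\to0$ in Definition 1 shows that $\|\dot F\|\le c_k\|F\|$. Here a dot denotes the derivative along any unit perturbation of layer $k$.

a) Choose the perturbation that maximises $\|\dot f\|$, so that $\|\dot f\|/\|f\|=\chi_k/\|W_k\|_F$. This proves the first claim. For $k<L$, the relative rate of change of $\partial f/\partial W_L$ is
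$$\frac{\|\dot h_{L-1}\|}{\|h_{L-1}\|}\ge\frac{\|\dot f\|}{\|W_L\|_F\|h_{L-1}\|}=\frac{\chi_k}{\chi_L\|W_k\|_F}.$$
For scalar outputs, the gradient $g_L=fh_{L-1}^T$ satisfies $\langle g_L,W_L\rangle=f^2$. So $\|\dot g_L\|_F\ge2|f\dot f|/\|W_L\|_F$, which gives twice the same bound.

b) Suppose that $\xi_k=\|a_k\|/\|a_j\|>1$, so $j>k$. Without skip connections, $a_k=a_jW_jU_{jk}$, and hence $\|U_{jk}\|\ge\xi_k/B$. Perturb $b_k$ so that $\|\dot u_j\|=\|U_{jk}\|$. The matrix $Y=\left(\begin{smallmatrix}I\\-u_j^T\end{smallmatrix}\right)$ satisfies $\bar u_j^TY=0$ and $\|Y\|=\|\bar u_j\|$. Differentiating $g_j=a_j^T\bar u_j^T$ gives $\dot g_jY=a_j^T\dot u_j^T$. Therefore
$$c_k\ge\frac{\|\dot g_j\|_F}{\|g_j\|_F}\ge\frac{\|\dot u_j\|}{\|\bar u_j\|^2}\ge\frac{\xi_k}{B^3}.\qquad∎$$

*Proof of Proposition 2.* Here $\varphi(t)=|t|$. Suppose that a state $(p,q)$ has $0\le p\le1.2q$, as the input does. The next state satisfies $0\le p'\le1.022q$ and $0.978q\le q'\le1.022q$. So the condition persists. It follows that $|f|\le C\cdot1.022^L$ and $\chi_L\le C$.

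Almost everywhere, no preactivation vanishes, and each gate is a sign matrix. A tangent vector with $|\dot q|\le0.1|\dot p|$ is then mapped to one with $|\dot p'|\ge1.389|\dot p|$ and $|\dot q'|\le0.111|\dot p|$. So this cone is invariant too. Starting from $\dot z_1=(1,0)^T$, we get $\|\partial f/\partial W_1\|\ge1.389^L/C$. Since $1.389/1.022>1.3$, the claim follows. ∎
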